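\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\otimes}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Q}{Q^{n,\,\eps}}
\newcommand{\Qet}{Q_{\mathrm{et}}^{n,\,\eps}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp converse bounds for large-alphabet quantum erasure channels via a noncommutative Katona theorem}
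\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of qubits that $n$ uses of the $d$-dimensional erasure channel can carry with error $\eps$. For erasure probability at most $1/2$ and prime powers $d\geq n$, we determine this number for every $n$ and $\eps$, up to an additive term bounded independently of $d$. To this accuracy, quantum MDS codes with the Petz decoder are optimal among all codes, exact or approximate. The converse rests on a version of Katona's intersection theorem for noncommuting projections. We then let $n$ grow, at and near erasure probability $1/2$. For the 50-50 erasure channel and $\eps>1/2$, the number of qubits is $(1+o(1))\sqrt n\,\Phi^{-1}(\eps)\log d$ whenever $d$ tends to infinity with $n$, however slowly. This is the second order term in the achievability bound of Beigi, Datta and Leditzky. For fixed $d$ we determine the coefficient of $\sqrt n$ to within $O(\sqrt{\log d}/d)$, but not exactly.
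\end{abstract}

\section{Introduction}

The erasure channel $\cE_{p,d}$ delivers a $d$-dimensional system intact with probability $1-p$, and otherwise outputs an orthogonal flag. Its quantum capacity is \cite{BDS97}
\begin{align}
Q(\cE_{p,d})=\max\{1-2p,0\}\log d .
\end{align}
This formula concerns vanishing error and unboundedly many channel uses. A finer quantity is $\Q(\cE_{p,d})$, the largest number of qubits that $n$ uses can carry with error at most $\eps$ (see Section~\ref{sec:protocols}).

Beigi, Datta and Leditzky \cite{BDL16} used the Petz recovery map to prove a second order lower bound on $\Q$ for every channel, and left its optimality open. Their example was the 50-50 erasure channel, whose capacity is zero. They showed that it carries a bounded number of qubits for $\eps<1/2$, while for $\eps>1/2$ their bound gives
\begin{align}\label{eq:bdl}
\Q(\cE_{1/2,d})\geq \sqrt n\,\Phi^{-1}(\eps)\log d+O(\log n).
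\end{align}
Here $\Phi$ is the standard normal distribution function.

The meaning of \eqref{eq:bdl} is that a random code carries about $k$ qudits whenever the receiver obtains $k$ more systems than the environment. A code can do much better on a chosen erasure pattern, at the expense of other patterns, and it can make such choices in superposition. Our aim is to decide whether this helps on average.

\subsection{Main result}

For $1\leq t\leq n$ put $r=\lfloor (n-t)/2\rfloor$ and
\begin{align}\label{eq:K}
K_{n,t}(p):=\sum_{j=0}^{r}\binom{t+2r}{j}p^j(1-p)^{t+2r-j}.
\end{align}
This is the probability that a quantum MDS code $[[t+2r,t,r+1]]_d$ suffers at most $r$ erasures. We prove that for $0<p\leq 1/2$ the entanglement fidelity of every code of dimension $m$ satisfies
\begin{align}\label{eq:intro-F}
F\leq K_{n,t}(p)+\frac{2^n d^{\,t-1}}{m}.
\end{align}
Thus no code for $t$ qudits exceeds $K_{n,t}(p)$ by more than $2^n/d$. Let $k$ be the largest $t$ with $K_{n,t}(p)\geq 1-\eps$, or $k=0$ if there is none. For prime powers $d\geq n$ it follows that
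\begin{align}\label{eq:intro-Q}
\Q(\cE_{p,d})=k\log d+O(1),
\end{align}
where the remainder is bounded explicitly in terms of $n$, $p$ and $\eps$ (Theorem~\ref{thm:finite}).

The bound \eqref{eq:intro-F} is of most use when $d$ is large compared with $2^n$. Our second result needs no relation between $d$ and $n$. For $\eps>1/2$ and every fixed $d\geq2$ we show that
\begin{align}\label{eq:intro-asym}
\limsup_{n\to\infty}\frac{\Q(\cE_{1/2,d})}{\sqrt n}\leq \Phi^{-1}(\eps)\log d+C_\eps\frac{\sqrt{\log d}}{d}.
\end{align}
If $d$ tends to infinity with $n$, at any rate, then $\Q(\cE_{1/2,d})/(\sqrt n\log d)$ converges to $\Phi^{-1}(\eps)$. Both statements extend to the window $p=1/2-c/(2\sqrt n)$ with $c\geq0$ (Theorem~\ref{thm:asym}). Some correction term is necessary in \eqref{eq:intro-asym} for $d=2$. We do not determine the exact coefficient for any fixed $d$.

\subsection{Related works}

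For classical erasure channels, MDS codes are optimal at every blocklength at which they exist, by an argument that treats each pattern separately \cite{FGK08}. In the quantum case no such argument is available. The quantum Singleton bound \cite{Rai99} assumes exact correction of all patterns of a given size, and its entropic versions \cite{GHW22} lose a term proportional to the error times the blocklength.

Morgan and Winter \cite{MW14} proved a pretty strong converse for degradable channels. The full strong converse for these channels is due to Kondra et al.~\cite{KBK26}, and for all channels to Beigi and Tomamichel \cite{BT26} and Cheng and Tomamichel \cite{CT26}. For the 50-50 erasure channel, \cite[Proposition~2]{KBK26} gives $\Q=O(\sqrt n\log n)$. The optimal fidelity of this channel for a fixed code dimension and $n\to\infty$ was found in \cite{CAS26}.

The closest results concern fixed $p<1/2$. There the second order term of \cite{BDL16} was shown to be optimal by Cheng \cite{Che26} for $\eps<1/2$, and by Wilde \cite{Wil26} for all $\eps$. Wilde's estimates are not uniform as $p\to1/2$. They exploit the spectral gap of an averaging operator over disjoint erasure patterns, and this gap closes at $p=1/2$.

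On the combinatorial side, Katona \cite{Kat64} determined the largest $t$-intersecting family of subsets of an $n$-element set; see \cite{AK05} for other proofs and \cite{Fil16} for the weighted form. Our Theorem~\ref{thm:katona} implies that the Lov\'asz number \cite{Lov79} is tight for this problem. Tight bounds of this kind are known in ranges where the extremal family consists of the sets containing $t$ fixed points \cite{Wil84,Fri08}. The algebraic proof in \cite{HKP20} of Kleitman's theorem, which implies Katona's, counts dimensions and does not give an operator inequality. We are not aware of an earlier statement of our Lemma~\ref{lem:lym}, even for families of sets.

\subsection{Overview of our method: Intersecting families of projections}

To every set $S$ of received positions we attach the operator that tests whether decoding from $S$ succeeded. By a quantitative no-cloning bound from \cite{KBK26,Wil26}, the tests of $S$ and $S'$ are nearly orthogonal if $S\cap S'$ is too small to hold the message. If the tests commuted, Katona's theorem would finish the proof. They need not commute, so we prove that theorem for projections.

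The key step is a weighted inequality of LYM type, which involves sets of all sizes at once. We expand the tests in the biased Fourier basis of the cube, for all biases simultaneously. Orthogonality makes a generating function vanish to order $t$. A family of Blaschke products, one for each Fourier level, turns this vanishing into the required inequality.

For fixed $d$ and large $n$ the pairwise overlaps are too large to be neglected. We replace them by a Gaussian decay estimate, proved one channel use at a time by complex interpolation. It is modelled on the Davies--Gaffney estimate for heat kernels \cite{Dav92}. The weights are the inverses of the tilting maps in \cite{CT26}, where channel uses are also treated one at a time. As in \cite{CS08}, the Phragm\'en--Lindel\"of principle converts Gaussian decay into exact vanishing. The inequality that results is a noncommutative relative of Maurey's property $(\tau)$ \cite{Mau91}.

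\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:main} proves the finite-blocklength bound and then the asymptotic one. Section~\ref{sec:example} specializes them to the 50-50 erasure channel. The achievability bound and the analytic estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Quantum systems are finite-dimensional, and inner products are linear in the second argument. We write $\log$ for the binary logarithm and $\varphi=\Phi'$ for the normal density. The projection onto a maximally entangled state of two $m$-dimensional systems $R$ and $M$ is $\Phi^m_{RM}$.

The channel inputs are $A_1,\dots,A_n$. For $S\subseteq[n]=\{1,\dots,n\}$ we let $A_S$ be the tensor product of the $A_i$ with $i\in S$. For a vector $\phi$, we denote by $\phi_S$ the marginal of $|\phi\rangle\langle\phi|$ on $A_S$. Powers and logarithms of positive semidefinite operators are taken on their supports, and identity factors are omitted. Finally,
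\begin{align*}
\mu_p(S):=(1-p)^{|S|}p^{\,n-|S|},\qquad x_S:=\frac{2|S|-n}{\sqrt n}.
\end{align*}
Thus $\mu_p(S)$ is the probability that exactly the positions in $S$ are received.

\subsection{Intersecting families}

\begin{definition}[Intersecting projections]
A family $(P_S)_{S\subseteq[n]}$ of orthogonal projections on a Hilbert space is \emph{$t$-intersecting} if $P_SP_{S'}=0$ whenever $|S\cap S'|<t$. In particular, $P_S=0$ for $|S|<t$.
\end{definition}

On a one-dimensional space this is the usual notion of a $t$-intersecting family of sets.

\begin{definition}[Katona family]
For $1\leq t\leq n$ and $r=\lfloor(n-t)/2\rfloor$, let
\begin{align*}
\cK_{n,t}:=\{S\subseteq[n]:\ |S\cap[t+2r]|\geq t+r\}.
\end{align*}
\end{definition}

This family is $t$-intersecting and has measure $\mu_p(\cK_{n,t})=K_{n,t}(p)$. It contains every set of size greater than $(n+t-1)/2$, and no set of size smaller than $(n+t-1)/2$. We also put $K_{n,0}(p):=1$ and $K_{n,n+1}(p):=0$.

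\section{Converse bounds via intersecting families of projections}\label{sec:main}

\subsection{Protocols}\label{sec:protocols}

A \emph{code} of dimension $m$ for $\cE_{p,d}^{\ox n}$ consists of a state on $RA_{[n]}$, with $\dim R=m$, and a decoding channel from the output to an $m$-dimensional system $M$. Its fidelity $F$ is the expectation of $\Phi^m_{RM}$ in the final state. It is a \emph{subspace code} if the initial state is maximally entangled between $R$ and a subspace of $A_{[n]}$.

Following \cite{BDL16}, $\Qet$ is the largest $\log m$ of a subspace code with $F\geq1-\eps$. The quantity $\Q$ is defined in the same way with the average fidelity, which satisfies \cite{HHH99}
\begin{align}\label{eq:avg}
F\leq F_{\mathrm{avg}}=\frac{mF+1}{m+1}\leq F+\frac1m .
\end{align}
(In \cite{BDL16} the decoder may leave the code space. Mapping its output back into that space decreases neither fidelity.) Our upper bounds on $F$ hold for all codes, so they also cover general encoding channels and entanglement generation.

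Since $F$ is linear in the initial state, for upper bounds we may take this state to be a unit vector $\psi$. The flags reveal the received set $S$, so the decoder amounts to a channel $\mathcal D_S\colon A_S\to M$ for each $S$. Then
\begin{align}\label{eq:tests}
F=\sum_S\mu_p(S)\ip{\psi}{\Lambda_S\psi},\qquad \Lambda_S:=(\id_R\ox\mathcal D_S^*)(\Phi^m_{RM}).
\end{align}
Call an operator $\Lambda$ on $RA_S$ a \emph{test on $S$} if $0\leq\Lambda\leq I$ and $\tr_R\Lambda\leq I/m$. Each $\Lambda_S$ is a test on $S$. We include the short proof of the following known bound.

\begin{lemma}[\cite{KBK26,Wil26}]\label{lem:overlap}
For all $S,S'\subseteq[n]$ we have $\|\Lambda_S^{1/2}\Lambda_{S'}^{1/2}\|\leq d^{|S\cap S'|}/m$.
\end{lemma}

\begin{proof}
Let $V\colon A_S\to MG$ and $V'\colon A_{S'}\to M'G'$ be Stinespring isometries of the two decoders. The norm equals $\|\Phi^m_{RM}VV'^\dagger\Phi^m_{RM'}\|$. Let $j$ run over an orthonormal basis of $A_{S\cap S'}$, and put $V_j=V|j\rangle$ and $V'_j=V'|j\rangle$. These are isometries on disjoint systems, so
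\begin{align*}
\Phi^m_{RM}VV'^\dagger\Phi^m_{RM'}=\sum_jV_j'^\dagger\,\Phi^m_{RM}\Phi^m_{RM'}\,V_j .
\end{align*}
Each term has norm at most $\|\Phi^m_{RM}\Phi^m_{RM'}\|=1/m$.
\end{proof}

\subsection{Finite-blocklength bound}

\begin{theorem}[Finite-blocklength bound]\label{thm:finite}
Let $0<p\leq1/2$, $d\geq2$ and $1\leq t\leq n+1$. Every code of dimension $m$ for $\cE_{p,d}^{\ox n}$ satisfies
\begin{align}\label{eq:finite-F}
F\leq K_{n,t}(p)+\frac{2^nd^{\,t-1}}{m}.
\end{align}
Let $\eps\in(0,1)$, and let $k\in\{0,\dots,n\}$ be maximal with $K_{n,k}(p)\geq1-\eps$. Then
\begin{align}\label{eq:finite-Q}
\Qet(\cE_{p,d})\leq\Q(\cE_{p,d})\leq k\log d+\log\frac{2^n+1}{1-\eps-K_{n,k+1}(p)} .
\end{align}
Conversely, $\Qet(\cE_{p,d})\geq k\log d$ if $d\geq n$ is a prime power. If $K_{n,k}(p)>1-\eps$, then $\Qet(\cE_{p,d})\geq k\log d-O(1)$ for all $d$, with a constant independent of $d$. Both lower bounds are achieved with the Petz decoder.
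\end{theorem}

The combinatorial statement behind \eqref{eq:finite-F} is the following.

\begin{theorem}[Noncommutative Katona theorem]\label{thm:katona}
Let $1\leq t\leq n$ and $0<p\leq1/2$. Every $t$-intersecting family of projections satisfies
\begin{align*}
\sum_S\mu_p(S)P_S\leq K_{n,t}(p)\,I .
\end{align*}
\end{theorem}

\paragraph{Outline of the proof:} There are three steps.
\begin{enumerate}[(a)]
\item We prove an LYM inequality for $t$-intersecting projections, which is tight on the Katona family (Lemma~\ref{lem:lym}).
\item We apply it to truncations of the given family, and combine the results to obtain Theorem~\ref{thm:katona}.
\item We deform the tests of a code into an exactly $t$-intersecting family.
\end{enumerate}

\subsection{An LYM inequality for projections}

For $2\leq t\leq s\leq n$ define
\begin{align*}
w_s:=\frac{t-1}{n-1}\binom{n-2}{s-t}^{-1}.
\end{align*}

\begin{lemma}[LYM inequality for projections]\label{lem:lym}
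Let $2\leq t\leq n$. Every $t$-intersecting family of projections satisfies
\begin{align*}
\sum_{|S|\geq t}w_{|S|}P_S\leq I.
\end{align*}
Moreover, $\sum_{S\in\cK_{n,t}}w_{|S|}=1$.
\end{lemma}

\begin{proof}
Put $\nu=(t-1)/2$. For $\xi\in\mathbb R$ let $\mu^\xi$ be the measure $\mu_p$ with $p=e^\xi/(1+e^\xi)$. For $|S|=s\geq t$, a Beta integral gives
\begin{align}\label{eq:beta}
2\nu\int_{\mathbb R}e^{2\nu\xi}\mu^\xi(S)\dd\xi=(t-1)\int_0^\infty\frac{y^{\,n-s+t-2}}{(1+y)^n}\dd y=w_s .
\end{align}
Let $Y$ be the $(t+r)$-th smallest of $t+2r$ independent uniform points of $[0,1]$. It has the Beta distribution with parameters $(t+r,r+1)$, and $\mu^\xi(\cK_{n,t})=\Pr[e^\xi\leq(1-Y)/Y]$. By \eqref{eq:beta}, the total weight of $\cK_{n,t}$ is
\begin{align*}
\E\left(\frac{1-Y}{Y}\right)^{t-1}=\frac{\mathrm B(r+1,t+r)}{\mathrm B(t+r,r+1)}=1 .
\end{align*}

\emph{Fourier levels.} Fix a vector $\psi$ and put $v(S)=P_S\psi$. Let $e_i^\xi(S)$ equal $e^{\xi/2}$ if $i\in S$ and $-e^{-\xi/2}$ otherwise. The products $e_U^\xi=\prod_{i\in U}e^\xi_i$, for $U\subseteq[n]$, form an orthonormal basis of $L^2(\mu^\xi)$. For $0\leq k\leq n$ define the vector
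\begin{align*}
g_k(\xi):=e^{\nu\xi}\bigoplus_{|U|=k}\ \sum_S\mu^\xi(S)e^\xi_U(S)\,v(S).
\end{align*}
Let $W=\sum_{|S|\geq t}w_{|S|}P_S$. Parseval's identity and \eqref{eq:beta} give
\begin{align}\label{eq:parseval}
2\nu\int e^{\nu\xi}g_0(\xi)\dd\xi=W\psi,\qquad 2\nu\sum_k\|g_k\|_{L^2}^2=\ip{\psi}{W\psi}.
\end{align}
Consider the following polynomial in $\rho$:
\begin{align*}
\sum_k\rho^k\ip{g_k(\xi)}{g_k(\xi')}=e^{\nu(\xi+\xi')}\sum_{S,S'}\mu^\xi(S)\mu^{\xi'}(S')\ip{v(S)}{v(S')}\prod_{i=1}^n\bigl(1+\rho\,e_i^\xi(S)e_i^{\xi'}(S')\bigr).
\end{align*}
Only pairs with $|S\cap S'|\geq t$ contribute, so it is divisible by $(1+\rho e^{(\xi+\xi')/2})^t$. Let $R$ be any polynomial of degree less than $t$. Applying $R(\rho\frac{\mathrm d}{\mathrm d\rho})$ and evaluating at the root, we obtain
\begin{align}\label{eq:vanish}
\sum_k(-1)^kR(k)\,e^{-k(\xi+\xi')/2}\ip{g_k(\xi)}{g_k(\xi')}=0 .
\end{align}

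\emph{Blaschke products.} For $0\leq j\leq t-2$ put $\alpha_j=\nu-j$, and define
\begin{align*}
B_k(\zeta):=\prod_{j=0}^{t-2}\frac{\zeta-k/2+\alpha_j}{\zeta+k/2-\alpha_j}=1+\sum_{j=0}^{t-2}\frac{R_j(k)}{\zeta+k/2-\alpha_j},
\qquad R_j(k)=\frac{\prod_{l}(\alpha_j+\alpha_l-k)}{\prod_{l\neq j}(\alpha_j-\alpha_l)} .
\end{align*}
Then $|B_k|=1$ on the imaginary axis. Each $R_j$ is a polynomial of degree $t-1$, whose roots are the integers $1-j,\dots,t-1-j$. Put
\begin{align*}
h_k(b)&:=\mathbf 1_{b>0}\sum_jR_j(k)\,e^{(\alpha_j-k/2)b},\\
\cQ_k&:=\int\ip{g_k(\xi)}{g_k(-\xi)}\dd\xi+\iint h_k(\xi+\xi')\ip{g_k(\xi)}{g_k(\xi')}\dd\xi\dd\xi' .
\end{align*}

Suppose $k\geq1$. If $\alpha_j-k/2\geq0$, then $1\leq k\leq t-1-2j$, and hence $R_j(k)=0$. So $h_k$ is integrable, and its Fourier transform satisfies $1+\hat h_k(\omega)=B_k(i\omega)$. The number $\cQ_k$ is real, and it is the inner product of $g_k$ with a unitary Fourier multiplier applied to the reflection of $g_k$. Therefore $|\cQ_k|\leq\|g_k\|_{L^2}^2$.

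For $k=0$ only $R_0(0)=2\nu$ is nonzero, so $h_0(b)=2\nu e^{\nu b}+\tilde h(b)$ with $\tilde h(b)=-2\nu e^{\nu b}\mathbf 1_{b\leq0}$. One plus the Fourier transform of $\tilde h$ equals $-(\nu+i\omega)/(\nu-i\omega)$, which has modulus one. Therefore
\begin{align*}
\cQ_0\geq2\nu\Bigl\|\int e^{\nu\xi}g_0(\xi)\dd\xi\Bigr\|^2-\|g_0\|_{L^2}^2 .
\end{align*}

By \eqref{eq:vanish}, both integrands of $\sum_k(-1)^k\cQ_k$ vanish pointwise. Hence
\begin{align*}
2\nu\Bigl\|\int e^{\nu\xi}g_0(\xi)\dd\xi\Bigr\|^2\leq\sum_k\|g_k\|^2_{L^2}.
\end{align*}
By \eqref{eq:parseval} this says $\|W\psi\|^2\leq\ip{\psi}{W\psi}$. As $\psi$ was arbitrary, $W\leq I$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:finite} and \ref{thm:katona}}

\paragraph{The case $t=1$:} We begin with Theorem~\ref{thm:katona}. For $t=1$ we have $P_S+P_{S^c}\leq I$. The family $\cK_{n,1}$ contains exactly one set of each complementary pair, and that set has size at least $n/2$. Since $p\leq1/2$, it is at least as likely as its complement. Summing over the pairs proves the claim.

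\paragraph{Truncation:} Let $t\geq2$, and write $\bar s=n+t-1-s$. Put
\begin{align*}
\Delta_s:=\sum_{|S|=s}\bigl(P_S-\mathbf 1_{S\in\cK_{n,t}}I\bigr).
\end{align*}
Then $\Delta_s=0$ for $s<t$, and $\Delta_s\leq0$ for $s>\bar s$. Let $a$ be an integer with $t\leq a\leq\bar a$. Replace $P_S$ by $0$ if $|S|<a$, and by $I$ if $|S|>\bar a$. The new family is $t$-intersecting, because $|S|>\bar a$ and $|S'|\geq a$ imply $|S\cap S'|\geq t$. It agrees with the Katona family outside the sizes $a,\dots,\bar a$. The two parts of Lemma~\ref{lem:lym} therefore give
\begin{align}\label{eq:window}
\sum_{s=a}^{\bar a}w_s\Delta_s\leq0 .
\end{align}

\paragraph{Combining the truncations:} Let $c_s=(1-p)^sp^{n-s}/w_s$. This is a positive multiple of $\left(\frac{1-p}{p}\right)^s\binom{n-2}{s-t}$. On the range $t\leq s\leq\bar s$ the sequence $c_s$ is nondecreasing. On that range we also have $c_s\leq c_{\bar s}$, since $s-t\leq\bar s-t$ and $(s-t)+(\bar s-t)\leq n-2$. Using $\Delta_s\leq0$ for $s>\bar s$, we get
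\begin{align*}
\sum_S\mu_p(S)P_S-K_{n,t}(p)I=\sum_{s=t}^nc_sw_s\Delta_s\leq\sum_{s=t}^{n-1}c_{\min\{s,\bar s\}}w_s\Delta_s .
\end{align*}
The last sum is a combination of the sums \eqref{eq:window} with coefficients $c_a-c_{a-1}\geq0$, where $c_{t-1}:=0$. This proves Theorem~\ref{thm:katona}.

\paragraph{From tests to projections:} Consider a code, and put $\eta=d^{t-1}/m$ and $F_S=\ip{\psi}{\Lambda_S\psi}$. If $|S|<t$, then Lemma~\ref{lem:overlap} with $S'=S$ gives $F_S\leq\eta$. This settles the case $t=n+1$.

For the sets with $|S|\geq t$ and $F_S>0$, let $u(S)=\Lambda_S\psi/\sqrt{F_S}$. Then $\|u(S)\|\leq1$ and $\ip{\psi}{u(S)}^2=F_S$. By Lemma~\ref{lem:overlap}, $|\ip{u(S)}{u(S')}|\leq\eta$ whenever $|S\cap S'|<t$. Form the Hermitian matrix with entries $-\ip{u(S)}{u(S')}$ at these pairs, $(2^n-1)\eta$ on the diagonal, and zero elsewhere. It is diagonally dominant, so it is the Gram matrix of some vectors $u'(S)$.

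Let $P_S$ project onto $u(S)\oplus u'(S)$, and let $P_S=0$ for the remaining sets. This family is $t$-intersecting. For $|S|\geq t$, the expectation of $P_S$ in $\psi\oplus0$ is at least $F_S/(1+(2^n-1)\eta)$. Theorem~\ref{thm:katona} yields
\begin{align*}
F\leq\bigl(1+(2^n-1)\eta\bigr)K_{n,t}(p)+\eta\leq K_{n,t}(p)+2^n\eta .
\end{align*}
This is \eqref{eq:finite-F}. Taking $t=k+1$ and using \eqref{eq:avg} gives \eqref{eq:finite-Q}.

\paragraph{Code construction:} For $k=0$ there is nothing to prove. Otherwise let $r=\lfloor(n-k)/2\rfloor$. We use $k+2r$ positions and leave the remaining one, if any, in a fixed pure state. For a prime power $d\geq n$ there is a quantum MDS code $[[k+2r,k,r+1]]_d$ \cite{GBR04}. It corrects every pattern of at most $r$ erasures, and on such patterns the Petz map recovers perfectly \cite{BK02}. Hence $F\geq K_{n,k}(p)$.

For general $d$ and $m\leq d^k$, Lemma~\ref{lem:petz} gives $F\geq K_{n,k}(p)/(1+md^{-k})$. If $K_{n,k}(p)>1-\eps$, this is at least $1-\eps$ as long as $md^{-k}$ is below a positive constant independent of $d$. \qed

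\subsection{Asymptotic expansion}\label{sec:asym}

We now let the blocklength grow, with no condition relating it to $d$.

\begin{theorem}[Second order bounds in the critical window]\label{thm:asym}
Let $\eps\in(0,1)$, and suppose that $(1-2p_n)\sqrt n\to c\in[0,\infty)$. Put $\tau_0=\max\{c+\Phi^{-1}(\eps),0\}$.
\begin{enumerate}[{\normalfont (i)}]
\item If $d_n\to\infty$, then $\Q(\cE_{p_n,d_n})=(\tau_0+o(1))\sqrt n\log d_n$.
\item There is a constant $C$, depending only on $c$ and $\eps$, such that for every fixed $d\geq2$,
\begin{align*}
\tau_0\log d\leq\liminf_{n\to\infty}\frac{\Q(\cE_{p_n,d})}{\sqrt n}\leq\limsup_{n\to\infty}\frac{\Q(\cE_{p_n,d})}{\sqrt n}\leq\tau_0\log d+C\frac{\sqrt{\log d}}{d}.
\end{align*}
\end{enumerate}
The same statements hold for $\Qet$.
\end{theorem}

The dimension enters the proof only through the number $\delta_d>0$ defined by
\begin{align}\label{eq:delta}
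(1+\delta_d)^2:=\max_{\substack{A\geq B\geq0\\ A+B=\ln d}}\ \frac{1}{A^2+B^2}\left(A^2+\frac{2A(d+3)}{e^{2A}-1}\right).
\end{align}
We check in Appendix~\ref{app:strip} that $\delta_d\leq C_0/(d\ln d)$ for an absolute constant $C_0$.

\begin{proposition}\label{prop:asym}
Let $\lambda,L,\delta>0$ and $\tau>\lambda+\delta\sqrt{\lambda^2+L^2}$. Consider codes for $\cE_{p_n,d_n}^{\ox n}$, along any sequence of blocklengths tending to infinity, with
\begin{align*}
(1-2p_n)\sqrt n\to c\in[0,\infty),\qquad\delta_{d_n}\leq\delta,\qquad\log m\geq\tau\sqrt n\log d_n .
\end{align*}
Then their fidelities satisfy $\limsup F\leq\Phi(c-\lambda)+\Phi(\lambda-c-L)$.
\end{proposition}

The proof parallels that of Lemma~\ref{lem:lym}, with sets of a fixed size in place of biased measures. Identify subsets of $[n]$ with the standard basis of $(\mathbb C^2)^{\ox n}$. By Schur--Weyl duality,
\begin{align}\label{eq:sw}
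(\mathbb C^2)^{\ox n}\cong\bigoplus_{0\leq k\leq n/2}\mathrm{Sym}^{n-2k}(\mathbb C^2)\ox\mathcal W_k,\qquad
X^{\ox n}\cong\bigoplus_k(\det X)^kX^{\ox(n-2k)}\ox I
\end{align}
for every $2\times2$ matrix $X$. Let $|k,s\rangle$ be the normalized symmetric state of weight $s-k$ on $n-2k$ qubits. For $x\in\mathbb R$ and $s=\lceil(n+x\sqrt n)/2\rceil$, define vectors $v_k(x)$ by
\begin{align*}
\binom ns^{-1/2}\sum_{|S|=s}|S\rangle\ox\Lambda_S\psi=\sum_k|k,s\rangle\ox v_k(x),
\end{align*}
with $v_k(x)=0$ for $k>\min\{s,n-s\}$. Let $f_n(x)\in[0,1]$ be the average of $\ip{\psi}{\Lambda_S\psi}$ over the sets of size $s$, or zero if there are none. Since $\Lambda_S^2\leq\Lambda_S$,
\begin{align}\label{eq:slice}
\ip{\psi}{v_0(x)}=f_n(x),\qquad\sum_k\|v_k(x)\|^2\leq f_n(x).
\end{align}
Write $\rho(\zeta)=(\zeta-1)/(\zeta+1)$. The next lemma takes the place of \eqref{eq:vanish}. It is proved in Appendix~\ref{app:slice}.

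\begin{lemma}\label{lem:decay}
In the setting of Proposition~\ref{prop:asym}, let $u,u'\in[-L,L]$ with $b=u+u'>0$, and put
\begin{align*}
\Gamma_n(\rho):=\sum_k(-\rho)^k\ip{v_k(\lambda-u)}{v_k(\lambda-u')}.
\end{align*}
There is a constant $C$ such that $\limsup_n|\Gamma_n(\rho(\zeta))|\leq Ce^{-\lambda b\zeta/2}$ for all real $\zeta>1$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Put $\nu=\lambda/2$. For $N>0$ define
\begin{align*}
h_k(b):=\frac{\nu}{2\pi i}\int_{\re\zeta=2}\frac{e^{\nu b\zeta}\rho(\zeta)^{k-1}}{(1+\zeta/N)^2}\dd\zeta .
\end{align*}
These real functions vanish for $b\leq0$. Move the contour to the imaginary axis. For $k\geq1$ this shows that the Fourier transform of $h_k$ is bounded by one. For $k=0$ we cross the pole at $\zeta=1$, and the same bound holds for $h_0(b)-2\nu(1+1/N)^{-2}e^{\nu b}$.

For $u,u'$ as in Lemma~\ref{lem:decay} we have
\begin{align}\label{eq:contour}
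\sum_k(-1)^kh_k(b)\ip{v_k(\lambda-u)}{v_k(\lambda-u')}=\frac{\nu}{2\pi i}\int_{\re\zeta=2}\frac{e^{\nu b\zeta}\,\Gamma_n(\rho(\zeta))}{\rho(\zeta)(1+\zeta/N)^2}\dd\zeta .
\end{align}
By \eqref{eq:slice}, $|\Gamma_n|\leq1$ on the unit disc, so \eqref{eq:contour} is bounded uniformly in $n,u,u'$. We claim that it tends to zero. By Montel's theorem it suffices to consider a subsequence along which $\Gamma_n\to\Gamma$ locally uniformly. On $\re\zeta\geq2$ the function $e^{\nu b\zeta}\Gamma(\rho(\zeta))$ is of exponential type. It is bounded on the line $\re\zeta=2$ and, by Lemma~\ref{lem:decay}, on the ray $[2,\infty)$. The Phragm\'en--Lindel\"of principle in the two quadrants shows that it is bounded on the half-plane. Closing the contour to the right, the integral with $\Gamma$ in place of $\Gamma_n$ is zero. Dominated convergence proves the claim.

Fix $0<L'\leq L$. Define $g_k(u)=e^{\nu u}v_k(\lambda-u)$ for $|u|\leq L'$, and $g_k(u)=0$ for $u>L'$. For $u<-L'$ put $g_0(u)=e^{\nu u}\psi$, and $g_k(u)=0$ if $k\geq1$. If $u,u'\leq L'$ and $u+u'>0$, then both lie in $[-L',L']$. Hence, by dominated convergence,
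\begin{align*}
\sum_k(-1)^k\iint h_k(u+u')\ip{g_k(u)}{g_k(u')}\dd u\dd u'\longrightarrow0 .
\end{align*}
The bounds on the Fourier transforms now give
\begin{align*}
\frac{2\nu}{(1+1/N)^2}\Bigl\|\int e^{\nu u}g_0(u)\dd u\Bigr\|^2\leq\sum_k\|g_k\|_{L^2}^2+o(1).
\end{align*}
Let $Z_n=e^{-\lambda L'}+\lambda\int_{-L'}^{L'}e^{\lambda u}f_n(\lambda-u)\dd u$. By \eqref{eq:slice} we obtain $Z_n^2\leq(1+1/N)^2Z_n+o(1)$. Since $N$ is arbitrary, $\limsup Z_n\leq1$. Equivalently,
\begin{align}\label{eq:cont-lym}
\limsup_n\int_0^{L'}J_n(u)\dd u\leq0,\qquad J_n(u):=e^{\lambda u}f_n(\lambda-u)-e^{-\lambda u}\bigl(1-f_n(\lambda+u)\bigr).
\end{align}

By the local limit theorem for the binomial distribution, $F=\int f_n(x)\varphi(x-c)\dd x+o(1)$. We bound $f_n$ by one outside $[\lambda-L,\lambda+L]$. Using $c\geq0$, this gives
\begin{align*}
F\leq\Phi(c-\lambda)+\Phi(\lambda-c-L)+\varphi(\lambda-c)\int_0^Le^{-cu-u^2/2}J_n(u)\dd u+o(1).
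\end{align*}
The weight $e^{-cu-u^2/2}$ is decreasing, so on $[0,L]$ it is a positive mixture of indicators of intervals $[0,L']$. By \eqref{eq:cont-lym} and the reverse Fatou lemma, the limit superior of the last integral is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
For the lower bounds, let $0<\tau<\tau_0$ and $m=\lceil d^{\tau\sqrt n}\rceil$. By Lemma~\ref{lem:petz} and the central limit theorem, there are subspace codes with $\liminf F\geq\Phi(c-\tau)>1-\eps$. This holds uniformly in $d$.

For the upper bounds, suppose that $\delta_{d_n}\leq\delta\leq C_0$ for all large $n$. Put $z=\tau_0-c$, so that $\Phi(-z)\leq1-\eps$, and choose
\begin{align*}
\lambda=\tau_0+\delta,\qquad y=1+|z|+\delta+\sqrt{2\ln(1+1/\delta)},\qquad L=z+\delta+y .
\end{align*}
Then
\begin{align*}
\Phi(-y)<\varphi(y)\leq\delta\,\varphi(|z|+\delta)\leq\Phi(-z)-\Phi(-z-\delta).
\end{align*}
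The bound of Proposition~\ref{prop:asym} equals $\Phi(-z-\delta)+\Phi(-y)$, so it is less than $1-\eps$. Together with \eqref{eq:avg}, this shows that
\begin{align*}
\limsup_{n\to\infty}\frac{\Q(\cE_{p_n,d_n})}{\sqrt n\log d_n}\leq\lambda+\delta(\lambda+L)\leq\tau_0+C'\delta\sqrt{\ln(2+1/\delta)},
\end{align*}
where $C'$ depends only on $c$ and $\eps$. For (i) let $\delta\to0$. For (ii) take $\delta=C_0/(d\ln d)$.
\end{proof}

\section{Example: 50-50 erasure channel}\label{sec:example}

Let $p=1/2$, and first keep $n$ fixed. Since $K_{n,1}(1/2)=1/2$, Theorem~\ref{thm:finite} shows that $\Q$ stays bounded as $d\to\infty$ if $\eps<1/2$. For large alphabets, the threshold $1/2$ found in \cite{BDL16} is thus the first of $n$ sharp thresholds
\begin{align*}
\eps_t=1-K_{n,t}(1/2),\qquad t=1,\dots,n .
\end{align*}
At each of them, $\lim_{d\to\infty}\Q/\log d$ jumps by one. For $n=10$ the first four are $1/2$, $319/512$, $191/256$ and $53/64$. Ten uses of the channel at error $0.7$ therefore carry $2\log d+O(1)$ qubits.

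Next let $n\to\infty$ with $\eps>1/2$. Theorem~\ref{thm:asym} with $c=0$ gives \eqref{eq:intro-asym}, together with the exact Gaussian law for growing alphabets. The constant \eqref{eq:delta} that governs the correction is small already for moderate alphabets. For example, $\delta_{256}<10^{-3}$.

For qubits the correction cannot be omitted. Every input of this channel has zero coherent information, and an input with eigenvalues $\lambda_i$ has information variance $\sum_i\lambda_i\log^2\lambda_i$. For the eigenvalues $(1/5,4/5)$ this exceeds $1.16$. The achievability bound of \cite{BDL16} then gives
\begin{align*}
\liminf_{n\to\infty}\frac{\Q(\cE_{1/2,2})}{\sqrt n}\geq1.07\,\Phi^{-1}(\eps).
\end{align*}

In conclusion, for $\eps>1/2$ the coefficient in \eqref{eq:bdl} is optimal up to an additive error that vanishes as $d$ grows. Whether it is exactly optimal for some fixed $d\geq3$ remains open.

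\appendix

\section{Achievability with the Petz decoder}

The following second moment bound is standard. We give the proof because we need it uniformly in $d$.

\begin{lemma}\label{lem:petz}
For $m\leq d^n$ there is a subspace code for $\cE_{p,d}^{\ox n}$ whose fidelity under the Petz decoder is at least $\sum_S\mu_p(S)(1+md^{\,n-2|S|})^{-1}$.
\end{lemma}

\begin{proof}
Let $V\colon\mathbb C^m\to A_{[n]}$ be a Haar-random isometry. The Petz map acts separately on each received set $S$. Put $D=d^{|S|}$ and $D'=d^{n-|S|}$. Given $S$, the channel has Kraus operators $N_j=\langle j|V$, where $j$ runs over a basis of $A_{S^c}$. Let $\omega=\frac1m\sum_jN_jN_j^\dagger$. The Petz map has Kraus operators $N_j^\dagger(m\omega)^{-1/2}$, so its fidelity is
\begin{align*}
\frac1{m^2}\sum_{j,l}\bigl|\tr N_j^\dagger(m\omega)^{-1/2}N_l\bigr|^2\geq\frac{(\tr\sqrt\omega)^2}{mD'}\geq\frac1{mD'\tr\omega^2}.
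\end{align*}
Here we kept the terms with $j=l$, and used the Cauchy--Schwarz and H\"older inequalities. The second moment formula for a random projection \cite[Appendix~B]{BDL16} gives $\E\tr\omega^2\leq1/D+1/(mD')$. Now apply Jensen's inequality and average over $S$.
\end{proof}

\section{An inequality for analytic functions on a strip}\label{app:strip}

\begin{lemma}\label{lem:strip}
Let $H$ be entire and bounded on $|\re w|\leq1$, with $H(0)=1$. Let $A>0$ and $A+B=\ln d$. Suppose that $|H|$ is at most $e^B$, $1$ and $e^A$ on the lines $\re w=-1$, $0$ and $1$, respectively. Then
\begin{align*}
\re H''(0)\leq A^2+\frac{2A(d+3)}{e^{2A}-1}.
\end{align*}
\end{lemma}

\begin{proof}
After averaging $H(w)$ with $\overline{H(\bar w)}$, we may assume that $H$ is real on the real axis. Put $U(w)=e^{-Aw}H(w)$ and
\begin{align*}
f(s):=\frac\pi8\cdot\frac{2-U(is)-U(-is)}{\sinh^2(\pi s/2)} .
\end{align*}
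The function $f$ is analytic for $|\operatorname{Im}s|\leq1$ and nonnegative on $\mathbb R$, and $f(0)=U''(0)/(2\pi)$.

The function $\pi(1-U(w))/(4\sin^2(\pi w/2))$ has residue $-U'(0)/\pi$ at zero. Compare its integral over $\re w=1$ with its principal value over $\re w=0$. This gives
\begin{align*}
\int_{\mathbb R}f=-U'(0)-\frac\pi4\int_{\mathbb R}\frac{1-\re U(1+is)}{\cosh^2(\pi s/2)}\dd s\leq-U'(0).
\end{align*}
For real $s$ we have $|f(s\pm i)|\leq\frac\pi8(d+3)\cosh^{-2}(\pi s/2)$. Shifting the contour therefore gives $|\hat f(\omega)|\leq\frac12(d+3)e^{-|\omega|}$. By positivity and Poisson summation,
\begin{align*}
\frac{U''(0)}{2A}\leq\frac\pi A\sum_{j\in\mathbb Z}f(\pi j/A)=\sum_{l\in\mathbb Z}\hat f(2Al)\leq-U'(0)+\frac{d+3}{e^{2A}-1}.
\end{align*}
The claim follows from $H''(0)=U''(0)+2AU'(0)+A^2$.
\end{proof}

We also verify the bound on $\delta_d$. Let $\ell=\ln d$. In \eqref{eq:delta} we have $2A(d+3)/(e^{2A}-1)\leq10\ell e^{2B}/d$. For $B\leq1$ this is $O(\ell/d)$. For $1\leq B\leq\ell/2$ it is at most $40B^2/\ell$, because $e^{2B}/B^2$ is increasing there, and hence at most $B^2$ for large $d$. Since $A^2+B^2\geq\ell^2/2$, we get $\delta_d=O(1/(d\ell))$.

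\section{A Gaussian decay estimate for tests}\label{app:gauss}

Throughout this appendix we fix $\kappa\in[0,1]$, $\zeta>1$ and $\delta\geq\delta_d$, and put
\begin{align*}
\ell=\ln d,\qquad q=\frac1{1+\zeta},\qquad\sigma=(1+\delta)\sqrt{\kappa^2+(1-\kappa)^2}.
\end{align*}
Let $S$ be a uniformly random subset of $[n]$. Let $S'$ be obtained from $S^c$ by flipping the membership of each position independently with probability $q$.

\begin{proposition}\label{prop:gauss}
Suppose that $\log m\geq\tau\sqrt n\log d$ and $D:=2\tau-\kappa(a+a')>0$. For each $S$, let $\Theta_S$ and $\Theta'_S$ be tests on $S$, with $\Theta_S=0$ if $x_S>a$ and $\Theta'_S=0$ if $x_S>a'$. Then every unit vector $\psi$ on $RA_{[n]}$ satisfies
\begin{align*}
\bigl|\E\ip{\Theta_S\psi}{\Theta'_{S'}\psi}\bigr|\leq\exp\left(-\frac{\zeta D^2}{8\sigma^2}\right)+o(1)
\end{align*}
as $n\to\infty$. The error term depends only on $n$, $\zeta$, $\sigma$ and $D$.
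\end{proposition}

For a vector $\phi$ on $RA_{[n]}$ and $z\in\mathbb C$, define
\begin{align*}
T_S^z\phi:=e^{\kappa z(|S|-n/2)}\,\phi_S^{\,z/(2\ell)}\,\phi_{S^c}^{-z/(2\ell)}\,\phi .
\end{align*}
This map is nonlinear, but it commutes with multiplication by scalars. We have $T^z_{S^c}=T_S^{-z}$. Also $T_S^z\phi=e^{-z\Omega_S}\phi$ for a Hermitian operator $\Omega_S$ that depends on $\phi$. Hence $T_S^z$ preserves norms for imaginary $z$, and for real $\theta$,
\begin{align}\label{eq:dual}
\ip{T_S^{-\theta}\phi}{T_S^\theta\phi}=\|\phi\|^2 .
\end{align}
We will use the following factorization. If $\|\phi\|=1$, $\kappa=0$ and $\re z=\ell$, then
\begin{align}\label{eq:factor}
T_S^z\phi=X\beta,\qquad\text{where $X$ acts on $A_S$},\quad\tr XX^\dagger=1,\quad\beta_{S^c}\leq I.
\end{align}
Indeed, take $X=\phi_S^{z/(2\ell)}$ and $\beta=\phi_{S^c}^{-z/(2\ell)}\phi$.

\begin{lemma}\label{lem:T}
Let $0<\theta<\ell$. The map $T_S^\theta$ is surjective. If $\log m\geq\tau\sqrt n\log d$, then for every test $\Theta$ on $S$ and every unit vector $\psi$,
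\begin{align*}
|\ip{\Theta\psi}{T_S^\theta\phi}|\leq e^{-\theta\sqrt n(\tau-\kappa x_S)/2}\,\|\phi\| .
\end{align*}
\end{lemma}

\begin{proof}
The map $\phi\mapsto\phi_{S^c}^{-\theta/(2\ell)}\phi$ raises the Schmidt coefficients to the positive power $1-\theta/\ell$, so $T_S^\theta$ is continuous. By \eqref{eq:dual}, $\phi\mapsto T_S^\theta\phi/\|T_S^\theta\phi\|$ is a well-defined odd map of the unit sphere to itself. By Borsuk's theorem it has odd degree, so it is onto. Homogeneity gives surjectivity.

For the inequality we may take $\kappa=0$ and $\|\phi\|=1$. On $\re z=0$ we have $|\ip{\Theta\psi}{T^z_S\phi}|\leq1$. On $\re z=\ell$ we use \eqref{eq:factor}. The marginal of $\beta$ on $RA_S$ has the same nonzero eigenvalues as $\beta_{S^c}$, so it is at most $I$. Therefore $\|\Theta X\beta\|^2\leq\tr[\Theta(I_R\ox XX^\dagger)]\leq1/m$. The three-lines theorem gives the bound $m^{-\theta/(2\ell)}$.
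\end{proof}

Now fix a position $i$, a set $S_0\not\ni i$, and $S_1=S_0\cup\{i\}$. For $j,l\in\{0,1\}$ define
\begin{align*}
G_{jl}(z;\phi,\chi):=\ip{T_{S_j}^{-\bar z}\phi}{T_{S_l}^z\chi}.
\end{align*}
These functions of $z$ are entire and bounded on vertical strips. They satisfy $G_{jl}(z;\phi,\chi)=\overline{G_{lj}(-\bar z;\chi,\phi)}$.

\begin{lemma}\label{lem:G}
For unit vectors $\phi,\chi$ and $|\re z|\leq\ell$ we have $|G_{00}|,|G_{11}|\leq1$ and
\begin{align*}
|G_{10}|\leq\max\{e^{(1-\kappa)\re z},\,e^{-\kappa\re z}\}.
\end{align*}
\end{lemma}

\begin{proof}
The parameter $\kappa$ contributes the factor $e^{-\kappa z(j-l)}$, so let $\kappa=0$. On the imaginary axis all four functions are bounded by one. By the symmetry above and the three-lines theorem, it remains to show that on $\re z=\ell$ we have $|G_{10}|\leq d$ and $|G_{00}|,|G_{11}|,|G_{01}|\leq1$.

By \eqref{eq:factor}, $G_{jl}=\ip{Y\alpha}{X\beta}$. Here $X$ acts on $A_{S_l}$ and $Y$ on $A_{S_j^c}$, both have Hilbert--Schmidt norm one, and $\alpha_{S_j}\leq I$ and $\beta_{S_l^c}\leq I$.

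If $j\geq l$, then $X$ and $Y$ act on disjoint systems, so $|G_{jl}|\leq\|X^\dagger\alpha\|\,\|Y^\dagger\beta\|$. Since $\alpha_{S_l}$ and $\beta_{S_j^c}$ are at most $d^{j-l}I$, this is at most $d^{j-l}$.

If $(j,l)=(0,1)$, expand in a basis of $A_i$. Write $X_{ab},Y_{ab}$ for the blocks of the operators and $\alpha^a,\beta^a$ for the components of the vectors. The blocks act on the disjoint systems $A_{S_0}$ and $A_{S_1^c}$, so
\begin{align*}
G_{01}=\sum_{a,b,c}\ip{Y_{ca}\alpha^a}{X_{cb}\beta^b}=\sum_{a,b,c}\ip{X_{cb}^\dagger\alpha^a}{Y_{ca}^\dagger\beta^b}.
\end{align*}
Now $\sum_{a,b,c}\|X_{cb}^\dagger\alpha^a\|^2=\sum_{b,c}\tr[X_{cb}X_{cb}^\dagger\alpha_{S_0}]\leq1$, and likewise for $Y$ and $\beta$. The Cauchy--Schwarz inequality gives $|G_{01}|\leq1$.
\end{proof}

\begin{lemma}[One channel use]\label{lem:twopoint}
Let $\pi_{jl}=(1-q)/2$ for $j=l$, and $\pi_{jl}=q/2$ otherwise. Suppose that $\frac12\sum_j\|\phi(j)\|^2=\frac12\sum_l\|\chi(l)\|^2=1$. Then, as $\theta\downarrow0$,
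\begin{align*}
\re\sum_{j,l}\pi_{jl}\,G_{jl}\bigl(\theta;\phi(j),\chi(l)\bigr)\leq\gamma(\theta):=1+\frac{\sigma^2\theta^2}{2\zeta}+O(\theta^{5/2}).
\end{align*}
The error term depends only on $\theta$, $\zeta$ and $\sigma$.
\end{lemma}

\begin{proof}
Put $y(\chi)=(\Omega_{S_1}-\Omega_{S_0})\chi$. Differentiation at $z=0$ gives
\begin{align}
G'_{jl}(0;\phi,\chi)&=G'_{jj}(0;\phi,\chi)+(j-l)\ip{\phi}{y(\chi)}=G'_{ll}(0;\phi,\chi)+(j-l)\ip{y(\phi)}{\chi},\label{eq:first}\\
\re G''_{jl}(0;\chi,\chi)&=(j-l)^2\|y(\chi)\|^2.\label{eq:second}
\end{align}
For a unit vector $\chi$, apply Lemma~\ref{lem:strip} to $H(w)=G_{10}(\pm\ell w;\chi,\chi)$. By Lemma~\ref{lem:G}, the sign can be chosen so that $A=\ell\max\{\kappa,1-\kappa\}$. Then \eqref{eq:delta} and \eqref{eq:second} give
\begin{align}\label{eq:ybound}
\|y(\chi)\|\leq\sigma\|\chi\| .
\end{align}

\emph{Continuity estimates.} We work with vectors of norm at most $2$, on the strip $|\re z|\leq\ln2$. By Lemma~\ref{lem:G}, all $G_{jl}$ are bounded there by an absolute constant. The implied constants in this paragraph are also absolute. The function $\frac12(\|\phi\|^2+\|\chi\|^2)-G_{jj}(z;\phi,\chi)$ has nonnegative real part on the strip. At $z=is$ this real part equals $\frac12\|T_{S_j}^{is}\phi-T_{S_j}^{is}\chi\|^2$. Harnack's inequality therefore gives
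\begin{align}\label{eq:harnack}
G'_{jj}(0;\phi,\chi)=O(\|\phi-\chi\|^2),\qquad\|T_{S_j}^{is}\phi-T_{S_j}^{is}\chi\|\leq e^{O(|s|)}\|\phi-\chi\| .
\end{align}
Suppose the arguments $\phi,\chi$ are each moved by at most $\eta$. By \eqref{eq:harnack}, $e^{z^2}G_{jl}$ changes by $O(\eta)$ on the imaginary axis, and it changes by $O(1)$ on the strip. By the three-lines theorem it changes by $O(\eta^{1/2})$ for $|\re z|\leq\frac12\ln2$. Cauchy's estimates show that $G'_{jl}(0)$ and $G''_{jl}(0)$ change by $O(\eta^{1/2})$. Combining this with \eqref{eq:first} and \eqref{eq:harnack}, we obtain
\begin{align}\label{eq:holder}
\|y(\phi)-y(\chi)\|=O(\|\phi-\chi\|^{1/2}),\qquad\ip{\phi}{y(\chi)}-\ip{y(\phi)}{\chi}=O(\|\phi-\chi\|^2).
\end{align}

\emph{Taylor expansion.} Let $\eta=\max_{j,l}\|\phi(j)-\chi(l)\|$, and put $\chi=\chi(0)$ and $y=y(\chi)$. All four vectors lie within $2\eta$ of $\chi$. By \eqref{eq:holder},
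\begin{align*}
\ip{\phi(j)}{y(\chi(l))}=\ip{\phi(j)-\chi}{y}+\ip{y}{\chi(l)}+O(\eta^{3/2}).
\end{align*}
Together with \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:harnack}, this yields
\begin{align*}
\re G_{jl}\bigl(\theta;\phi(j),\chi(l)\bigr)={}&\re\ip{\phi(j)}{\chi(l)}+\theta(j-l)\re\ip{y}{\phi(j)+\chi(l)-\chi}\\
&+\tfrac12\theta^2(j-l)^2\|y\|^2+O\bigl(\theta\eta^{3/2}+\theta^2\eta^{1/2}+\theta^3\bigr).
\end{align*}
Put $e_j=\phi(j)-\chi(j)$. Up to the same error, the sum in the lemma equals
\begin{align*}
1-\frac12\sum_{j,l}\pi_{jl}\|\phi(j)-\chi(l)\|^2+\frac{q\theta}2\re\ip{y}{e_1-e_0}+\frac{q\theta^2}2\|y\|^2 .
\end{align*}
The sum is thus at most $1-q\eta^2/4+O(\theta\eta+\theta^2)$, which is at most one unless $\eta=O(\theta)$.

If $\eta=O(\theta)$, the error is $O(\theta^{5/2})$, and $\|y\|\leq\sigma(1+O(\theta))$ by \eqref{eq:ybound}. Discard the negative terms with $j\neq l$, and use
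\begin{align*}
-\frac{1-q}4\|e_j\|^2+\frac{q\theta}2\|y\|\,\|e_j\|\leq\frac{q^2\theta^2\|y\|^2}{4(1-q)} .
\end{align*}
The total coefficient of $\theta^2\|y\|^2/2$ is $q+q^2/(1-q)=1/\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For a vector-valued function $g$ on subsets of $[n]$, let
\begin{align*}
(M_ig)(S)=(1-q)g(S)+q\,g(S\triangle\{i\}).
\end{align*}
Put $g_0(S)=\Theta'_{S^c}\psi$ and $g_i=M_ig_{i-1}$. The expectation to be bounded is $\E\ip{\Theta_S\psi}{g_n(S)}$.

Let $\theta>0$ be small. By Lemma~\ref{lem:T} we can write $g_i(S)=T_S^\theta\chi_i(S)$. Let $N_i^2=\E\|\chi_i(S)\|^2$. By \eqref{eq:dual},
\begin{align*}
N_i^2=\E\ip{T_S^{-\theta}\chi_i(S)}{(M_ig_{i-1})(S)}.
\end{align*}
Condition on $S\setminus\{i\}$, apply Lemma~\ref{lem:twopoint} after rescaling, and use the Cauchy--Schwarz inequality. This gives $N_i^2\leq\gamma(\theta)N_iN_{i-1}$, so $N_n\leq\gamma(\theta)^nN_0$.

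Next, $\|\chi_0(S)\|^2=\ip{T_{S^c}^\theta\chi_0(S)}{\Theta'_{S^c}\psi}$, so Lemma~\ref{lem:T} gives $N_0\leq e^{-\theta\sqrt n(\tau-\kappa a')/2}$. A second application of that lemma gives
\begin{align*}
|\E\ip{\Theta_S\psi}{g_n(S)}|\leq e^{-\theta\sqrt n(\tau-\kappa a)/2}N_n\leq\gamma(\theta)^ne^{-\theta\sqrt nD/2}.
\end{align*}
Choose $\theta=\zeta D/(2\sigma^2\sqrt n)$.
\end{proof}

\section{Proof of Lemma \ref{lem:decay}}\label{app:slice}

Put $x=\lambda-u$ and $x'=\lambda-u'$, so that $x+x'=2\lambda-b$. Let $\eta>0$ be small, fix $\zeta>1$, and write $\rho=\rho(\zeta)=1-2q$.

\paragraph{From one size to a range of sizes:} Let $s=\lceil(n+x\sqrt n)/2\rceil$. If $x\leq x_S\leq x+\eta$, let $\Theta_S$ be the average of $\Lambda_U$ over the subsets $U\subseteq S$ of size $s$. Otherwise let $\Theta_S=0$. Define $\Theta'_S$ in the same way from $x'$. These are tests on $S$.

Averaging from size $s$ to size $s_1\geq s$ is a multiple of a power of the total raising operator. Its standard matrix elements in \eqref{eq:sw} give
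\begin{align*}
2^{-n/2}\sum_S|S\rangle\ox\Theta_S\psi&=\sum_k|\vartheta_k\rangle\ox v_k(x),\\
|\vartheta_k\rangle&=\sum_{s_1}\Biggl(2^{-n}\binom n{s_1}\prod_{j=s}^{s_1-1}\frac{(j+1-k)(n-j-k)}{(j+1)(n-j)}\Biggr)^{1/2}|k,s_1\rangle .
\end{align*}
Here $k\leq\min\{s,n-s\}$, and $s_1\leq n-k$ runs over the sizes of the sets with $x\leq x_S\leq x+\eta$. We have $\|\vartheta_k\|\leq1$.

For fixed $k$, the product tends to one, and so does the ratio of $2^{-n}\binom n{s_1}$ to $2^{2k-n}\binom{n-2k}{s_1-k}$. Both limits are uniform in $s_1$. So, up to $o(1)$ in norm, $\vartheta_k$ is $2^{k-n/2}$ times the indicator of the corresponding range of weights on $n-2k$ bits. The same holds for the vectors $\vartheta'_k$ defined from $x'$.

Apply \eqref{eq:sw} to $X=\left(\begin{smallmatrix}q&1-q\\1-q&q\end{smallmatrix}\right)$, whose determinant is $-\rho$. With $(S,S')$ as in Appendix~\ref{app:gauss},
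\begin{align*}
\E\ip{\Theta_S\psi}{\Theta'_{S'}\psi}=\sum_k(-\rho)^k\ip{v_k(x)}{v_k(x')}\,\langle\vartheta_k|X^{\ox(n-2k)}|\vartheta'_k\rangle .
\end{align*}
The last factor is bounded by one. For fixed $k$ it converges, by the central limit theorem, to
\begin{align*}
P:=\Pr\bigl[x\leq Z\leq x+\eta,\ x'\leq Z'\leq x'+\eta\bigr],
\end{align*}
where $Z,Z'$ are standard normal with correlation $-\rho$. Since $\rho<1$, we conclude that
\begin{align}\label{eq:factorization}
\E\ip{\Theta_S\psi}{\Theta'_{S'}\psi}=P\,\Gamma_n(\rho)+o(1).
\end{align}
The variables $Z+Z'$ and $Z-Z'$ are independent, with variances $4/(\zeta+1)$ and $2(1+\rho)\geq2$. The Gaussian density therefore gives
\begin{align}\label{eq:P}
P\geq c_1\exp\bigl(-\zeta(|2\lambda-b|+2\eta)^2/8\bigr),
\end{align}
with $c_1>0$ independent of $\zeta$.

\paragraph{Choice of parameters:} We use Proposition~\ref{prop:gauss} with $a=x+\eta$, $a'=x'+\eta$ and $\kappa=b/(2\lambda+b)$. Put $R_0=\sqrt{4\lambda^2+b^2}$ and $\varsigma=R_0/(2\lambda+b)\leq1$. Then $\sigma=(1+\delta)\varsigma$ and $D=\varsigma R_0+2(\tau-\lambda)-2\kappa\eta$. Since $b\leq2L$, the assumption on $\tau$ gives $2(\tau-\lambda)>\delta R_0$. At $\eta=0$ we therefore have
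\begin{align*}
\frac D\sigma\geq\frac{R_0+2(\tau-\lambda)}{1+\delta}>R_0 .
\end{align*}
Note that $R_0^2-(2\lambda-b)^2=4\lambda b$. So we can fix $\eta>0$, independently of $\zeta$, such that $D>0$ and
\begin{align*}
D^2/\sigma^2-(|2\lambda-b|+2\eta)^2\geq4\lambda b .
\end{align*}
Proposition~\ref{prop:gauss}, \eqref{eq:factorization} and \eqref{eq:P} now give $\limsup_n|\Gamma_n(\rho(\zeta))|\leq c_1^{-1}e^{-\lambda b\zeta/2}$. \qed

\end{document}
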